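# Reasoning Shortcut Awareness under the Independence Assumption: Stability, Mixtures and the Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurosymbolic (NeSy) predictors usually treat their concepts as conditionally independent. Van Krieken et al. (2025) proved that such a predictor can exactly represent a mixture of all its reasoning shortcuts only if every confusion set is the cover of an implicant. We strengthen this theorem to a stability inequality. If a mixture of $r$ independent models is within total variation $\delta$ of a shortcut mixture, then $r$ implicant covers inside the confusion set carry all but $2(d+1)\delta^{1/(d+1)}$ of its mass, where $d$ is the largest dimension of such a cover. The bound does not depend on the number of concepts, and it is optimal up to an absolute constant. We also determine when the original condition is sufficient. It is sufficient for the set of all shortcuts of an unconstrained, disentangled or weight-sharing architecture. It is insufficient for arbitrary sets of shortcuts, and for two or more components even with disentangled architectures. In both cases, deciding awareness is $\exists\mathbb R$-complete.

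## 1 Introduction

A probabilistic NeSy predictor passes a neural distribution over symbolic *concepts* to a program, which computes a label (Manhaeve et al., 2018; Xu et al., 2018). Labels alone often fail to determine the concepts. The network may then learn a *reasoning shortcut* (RS), a wrong reading of the concepts that still produces the right labels (Marconato et al., 2023). When the data cannot rule out RSs, one would like the predictor to be *RS-aware*, spreading its probability over the competing readings (Marconato et al., 2024).

Van Krieken et al. (2025) showed that conditional independence between concepts obstructs this. An independent model can be RS-aware only if, for each input, the competing readings form the cover of an implicant. Their theorem concerns exact representation by a single independent model, and it gives only a necessary condition. However, trained networks are approximate, and methods such as BEARS (Marconato et al., 2024) combine several independent models.

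**Example 1.** The input consists of $k\ge2$ images of binary digits, each read by its own classifier, and the label is their parity. Inverting an even number of the classifiers preserves all labels, so each input has $2^{k-1}$ competing readings. No independent model is uniform on these readings. Yet $k$ fair coins come within total variation $1/2$ of that target, however large $k$ is. Could a small ensemble reach $0.4$? We show that this takes $0.2\cdot2^{k-1}+O(k)$ members.

The closest results come from the study of mixtures of product distributions. Montúfar (2013) bounds the number of components needed for exact representation. For approximation, Ahmed et al. (2026, Theorem 2) prove a lower bound of $(1-3\varepsilon)2^{k-1}$ components for parity at error $\varepsilon$. Huang (2026, Appendix C) proves stability and covering inequalities for the set of permutations. Each of these approximation results treats one particular set, in which no two elements are adjacent. Our inequality holds for every set.

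Within NeSy, Zhapa-Camacho and Hoehndorf (2026) study awareness when the RSs form a group, and Takemura et al. (2026) study the complexity of deciding whether RSs exist.

**Contributions.** We **C1)** prove a stability version of the implicant theorem for mixtures of any size, with the optimal exponent (Section 3). We use it to **C2)** determine, within a factor of two, how far such mixtures are from complete RS-awareness for Boolean concepts (Section 4). We then **C3)** prove the converse of the implicant theorem for standard architectures (Section 5.1). Finally, we **C4)** show that the converse fails in general and that awareness is $\exists\mathbb R$-complete (Section 5.2).

## 2 Background: Shortcut Mixtures and Independent Models

**Problem setup.** We use the setting of van Krieken et al. (2025), but allow categorical concepts. A *world* is an element of $\mathcal C=D_1\times\dots\times D_k$, where each $D_i$ is finite. Their setting is the *Boolean* case $D_i=\{0,1\}$. A program $\beta:\mathcal C\to\mathcal Y$ has label classes $\mathcal C_y=\beta^{-1}(y)$. Every input $\boldsymbol x$ determines a ground-truth world $\boldsymbol c^*$ and has label $\beta(\boldsymbol c^*)$. We write $\mathcal S\subseteq\mathcal C$ for the support of the ground-truth worlds.

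**Reasoning shortcuts.** A *concept remapping* is a map $\alpha:\mathcal C\to\mathcal C$ with $\beta(\alpha(\boldsymbol c^*))=\beta(\boldsymbol c^*)$ for all $\boldsymbol c^*\in\mathcal S$. An RS is a remapping other than the identity. For a nonempty set $\mathcal A$ of remappings and a distribution $\pi$ on $\mathcal A$, the *RS mixture* and the *confusion set* at $\boldsymbol c^*\in\mathcal S$ are

$$p_\pi(\boldsymbol c\mid\boldsymbol c^*)=\sum_{\alpha\in\mathcal A}\pi_\alpha\,\mathbb 1[\alpha(\boldsymbol c^*)=\boldsymbol c],\qquad \mathcal V_{\boldsymbol c^*}=\{\alpha(\boldsymbol c^*):\alpha\in\mathcal A\}\subseteq\mathcal C_{\beta(\boldsymbol c^*)}.$$

**Model classes.** Let $\mathcal M_r$ be the set of mixtures of at most $r$ product distributions on $\mathcal C$. The class $\mathrm{UCI}_r$ consists of all models that assign an element of $\mathcal M_r$ to each input. Thus $\mathrm{UCI}_1$ is the universal conditionally independent class, and $\mathrm{UCI}_r$ contains every $r$-member ensemble of independent models. This class represents $p_\pi$ exactly when $p_\pi(\cdot\mid\boldsymbol c^*)\in\mathcal M_r$ for all $\boldsymbol c^*\in\mathcal S$.

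**Definition 1.** $\mathrm{UCI}_r$ is *weakly RS-aware* over $\mathcal A$ if it represents $p_\pi$ for some strictly positive $\pi$. It is *completely RS-aware* if it represents $p_\pi$ for every $\pi$.

Weights can be merged or split, so identifying remappings that agree on $\mathcal S$ affects neither notion.

**Definition 2.** A *box* is a set $B=B_1\times\dots\times B_k$ with $\emptyset\ne B_i\subseteq D_i$. Its *dimension* is $\sum_i(|B_i|-1)$. For nonempty $\mathcal V\subseteq\mathcal C$, let $d(\mathcal V)$ be the largest dimension of a box contained in $\mathcal V$. We call $\mathcal V$ *separated* if $d(\mathcal V)=0$, that is, if distinct elements differ in at least two variables.

For Boolean concepts, the boxes inside $\mathcal C_y$ are exactly the covers of implicants of the constraint $\beta(\boldsymbol c)=y$. The dimension counts the variables that the implicant leaves free.

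**Known results.** For Boolean concepts, van Krieken et al. (2025) prove the following.

- **(K1)** If $\mathrm{UCI}_1$ is weakly RS-aware, then every confusion set is a box.
- **(K2)** $\mathrm{UCI}_1$ is completely RS-aware if and only if every confusion set is a box of dimension at most one.

We measure error by the total variation distance $\mathrm{TV}(p,q)=\max_{E\subseteq\mathcal C}|p(E)-q(E)|$.

## 3 Can approximation rescue the independence assumption?

The proof of (K1) uses the fact that the support of a product distribution is a box (van Krieken et al., 2024). A network with softmax outputs has full support, so this fact says nothing about how close it can get to an RS mixture. Our main result supplies the quantitative statement. Appendix A contains the proofs.

**Theorem 1.** Let $\mathcal V\subseteq\mathcal C$ be nonempty, let $d=d(\mathcal V)$, and let $q\in\mathcal M_r$. There are $r$ boxes contained in $\mathcal V$ whose union $U$ satisfies

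$$1-q(U)\le 2(d+1)\,\big(1-q(\mathcal V)\big)^{1/(d+1)}.\tag{1}$$

Moreover, every distribution $p$ with $p(\mathcal V)=1$ satisfies

$$1-p(U)\le 2(d+1)\,\mathrm{TV}(p,q)^{1/(d+1)}.\tag{2}$$

In particular, (2) holds for $\mathcal V=\mathcal V_{\boldsymbol c^*}$ and every RS mixture $p=p_\pi(\cdot\mid\boldsymbol c^*)$.

If $\pi$ is strictly positive and $p=q$, then (2) gives $\mathcal V_{\boldsymbol c^*}=U$. So weak awareness of $\mathrm{UCI}_r$ implies the ***$r$-box condition***: every confusion set is a union of at most $r$ boxes. The case $r=1$ is (K1).

The right-hand sides of (1) and (2) do not involve $k$, $r$, the domain sizes or the smallest weight in $\pi$. With $\mathcal V=\mathcal C_y$, inequality (1) turns label accuracy into a limit on uncertainty.

**Example 2.** For parity, and for the sum of any number of digits, changing one concept changes the label. Hence $d(\mathcal C_y)=0$. An $r$-member ensemble that gives the correct label probability $0.99$ must put probability at least $0.98$ on $r$ worlds. For the constraint that at most one of $k$ traffic lights is on, we have $d=1$. An independent model that violates it with probability $\eta$ must put probability at least $1-4\sqrt\eta$ on two adjacent worlds.

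Every nonempty $\mathcal V$ occurs as a confusion set: take $\beta=\mathbb 1_{\mathcal V}$, $\mathcal S=\mathcal V$, and all remappings. The next result therefore shows that Theorem 1 is tight for RS mixtures.

**Proposition 2.**

(a) Let $d,r\ge1$. There are Boolean sets $\mathcal V$ with $d(\mathcal V)=d$, distributions $p$ on $\mathcal V$ and product distributions $q$, with $\mathrm{TV}(p,q)$ positive and arbitrarily small, such that every union $U$ of $r$ boxes in $\mathcal V$ has
$$1-p(U)\ge \tfrac{d+1}{e}\,\mathrm{TV}(p,q)^{1/(d+1)}.$$

(b) Let $p$ be uniform on the even-weight vectors of $\{0,1\}^k$, and let $0\le\varepsilon\le\frac12$. The least $r$ for which some $q\in\mathcal M_r$ has $\mathrm{TV}(p,q)\le\varepsilon$ satisfies
$$(1-2\varepsilon)2^{k-1}\le r\le(1-2\varepsilon)2^{k-1}+k+1.$$

By (a), the exponent in (2) is optimal and the prefactor is within a factor $2e$ of optimal. By (b), the prefactor is exactly optimal for $d=0$. Part (b) also replaces the bound of Ahmed et al. (2026) by an asymptotically exact one.

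## 4 How many independent models does complete awareness take?

Complete awareness asks for every RS mixture, so we measure its failure by the worst one.

**Definition 3.** The *awareness error* of $\mathrm{UCI}_r$ is
$$\mathrm{err}_r(\mathcal A)=\max_{\boldsymbol c^*\in\mathcal S}\ \max_\pi\ \min_{q\in\mathcal M_r}\mathrm{TV}\big(p_\pi(\cdot\mid\boldsymbol c^*),q\big).$$

Since $\mathcal M_r$ is compact, this error vanishes exactly under complete awareness.

A *line* is a set obtained by fixing all variables but one. Let $N$ be the largest size of a separated subset of a confusion set. Let $L$ be the least number such that every confusion set can be covered by $L$ lines. We write $t_+=\max\{t,0\}$.

**Theorem 3.** For every $\mathcal A$ and every $r\ge1$,
$$\tfrac12\,(1-r/N)_+\ \le\ \mathrm{err}_r(\mathcal A)\ \le\ (1-r/L)_+ .\tag{3}$$
Furthermore:

(a) $L=N$ if the concepts are Boolean, if $k=2$, or if all confusion sets are separated. In these cases $\mathrm{UCI}_r$ is completely RS-aware if and only if $r\ge N$.

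(b) Neither constant in (3) can be improved, even for Boolean concepts.

(c) If $N\ge2$, then $\mathrm{err}_1(\mathcal A)\ge\sqrt2-1$. Equality holds for Example 1 with $k=2$.

The Boolean cube has no triangles, so (K2) is the case $r=1$ of (a). Part (c) shows that whenever the condition in (K2) fails, the error exceeds $0.41$.

The zero-error criterion in (a) also follows by combining Montúfar (2013, Theorem 13) with Kőnig's theorem. What we add is the error estimate. It shows that any fixed error below $1/2$ already requires a constant fraction of the $N$ components.

## 5 When is the implicant condition sufficient?

The box condition examines each world separately. Weak awareness requires one weight vector that works for all worlds at once. Whether this makes a difference depends on the structure of $\mathcal A$.

### 5.1 The converse holds for standard architectures

Analyses of RSs usually take $\mathcal A$ to be all remappings that a given architecture can express (Marconato et al., 2023). The following definition covers the usual choices.

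**Definition 4.** A *tabular architecture* consists of a finite set $J$ of entries, a finite domain $E_j$ for each entry, and a wiring $w:\mathcal C\times[k]\to J$ with $E_{w(\boldsymbol c,i)}\subseteq D_i$. A table $\theta\in\prod_jE_j$ defines the map $\alpha_\theta(\boldsymbol c)_i=\theta_{w(\boldsymbol c,i)}$. The table is *valid* if $\alpha_\theta$ is a concept remapping.

The *unconstrained* architecture has $w(\boldsymbol c,i)=(\boldsymbol c,i)$. The *disentangled* architecture, with one classifier per concept, has $w(\boldsymbol c,i)=(i,c_i)$. Sharing one classifier between all concepts gives $w(\boldsymbol c,i)=c_i$.

**Theorem 4.** Let $\Theta\neq\emptyset$ be the set of valid tables of a tabular architecture, and let $\mathcal A=\{\alpha_\theta:\theta\in\Theta\}$. The following are equivalent.

1. $\mathrm{UCI}_1$ is weakly RS-aware over $\mathcal A$.
2. Every confusion set is a box.
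3. $\Theta$ is a Cartesian product $\prod_j\Theta_j$, and $|\Theta_j|=1$ whenever $j=w(\boldsymbol c^*,i)=w(\boldsymbol c^*,i')$ for some $\boldsymbol c^*\in\mathcal S$ and $i\ne i'$.

So for these architectures (K1) is an equivalence, for every program and every support.

The converse also holds if $\mathcal A$ is a group of permutations. Confusion sets are then orbits, as in Zhapa-Camacho and Hoehndorf (2026). Uniform weights give the uniform distribution on each orbit, which is a product distribution when the orbit is a box.

### 5.2 In general, awareness is as hard as solving polynomial equations

**Example 3.** Write the worlds of $\mathcal S=\{0,1\}^3$ as $(t,z)$ with $z\in\{0,1\}^2$, and let $\beta(t,z)=t$. Define five remappings $\alpha_i(t,z)=(t,z\oplus\sigma_t(i))$ by the following table.

| $i$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\sigma_0(i)$ | 00 | 10 | 01 | 11 | 11 |
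| $\sigma_1(i)$ | 00 | 10 | 01 | 01 | 11 |

Every confusion set is a box $\{t\}\times\{0,1\}^2$. Independence requires $\pi_0(\pi_3+\pi_4)=\pi_1\pi_2$ at $t=0$, and $\pi_0\pi_4=\pi_1(\pi_2+\pi_3)$ at $t=1$. Subtracting gives $(\pi_0+\pi_1)\pi_3=0$, so weak awareness fails.

The set of all remappings has the same confusion sets, and weak awareness holds for it by Theorem 4. Hence no condition on confusion sets alone can characterise weak awareness.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP. In the next theorem, the input lists the domains, the support, and all values $\alpha(\boldsymbol c^*)$. Remappings that agree on $\mathcal S$ are identified.

**Theorem 5.** For every fixed $r\ge1$, deciding whether $\mathrm{UCI}_r$ is weakly RS-aware over $\mathcal A$ is $\exists\mathbb R$-complete. It remains hard on instances that satisfy the $r$-box condition and the following restrictions.

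(a) For $r=1$: the concepts are Boolean, $\mathcal S=\mathcal C$, the program outputs all but two concepts, $\mathcal A$ consists of bijections including the identity, and every confusion set is an entire label class.

(b) For $r\ge2$: there are five categorical concepts, and $\mathcal A$ is the set of all remappings of the disentangled architecture.

In both cases there are instances on which awareness holds, but no rational $\pi$ witnesses it.

Unless $\mathrm{NP}=\exists\mathbb R$, weak awareness therefore has no general characterisation by short, efficiently checkable certificates. Part (b) shows that Theorem 4 does not extend even to two components.

Hardness for $\exists\mathbb R$ is known for probabilistic satisfiability with arbitrary polynomial constraints (Mossé et al., 2024). In (a), the only constraints are positivity and the independence of pairs of bits.

## 6 Conclusion

The obstruction found by van Krieken et al. (2025) persists under approximation and ensembling. Its strength is governed by the dimension of the implicant covers inside a confusion set, whatever the number of concepts. For a single independent model, the implicant condition exactly characterises weak awareness over the shortcuts of standard architectures. In general, weak awareness is $\exists\mathbb R$-complete.

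Two quantitative questions remain open here. For $d\ge1$, we determine the best prefactor in (2) only within a factor $2e$. For three or more non-Boolean concepts, we only place the number of components needed for complete awareness between $N$ and $L$. Our results concern expressivity, and they do not say whether training finds an RS-aware model when one exists.

## Appendix A. Proofs

### A.1 Stability

We write a product distribution as the uniform distribution on a random box, and then grow that box in $d+1$ rounds. For Boolean concepts, the first step is the familiar description of a biased bit as a mixture of a constant and a fair coin. The second step is the multi-round exposure, or sprinkling, technique from random graph theory (see Janson et al., 2000).

**Lemma 6.** Let $\mu$ be a distribution on a finite set $D$, and let $z$ be a most likely value. For $s\in[0,1]^{D\setminus\{z\}}$, let $R_s$ be the random set that contains $z$ and contains each $a\ne z$ independently with probability $s_a$. Then $\mu=\mathbb E[\mathrm{Unif}(R_s)]$ for some $s$.

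*Proof.* The case $|D|=1$ is trivial. Put $\nu_s=\mathbb E[\mathrm{Unif}(R_s)]$. For $a\ne z$ we have $\nu_s(a)=s_a\gamma_a(s)$, where
$$\gamma_a(s)=\mathbb E\Big[\frac1{1+|R_s\setminus\{a\}|}\Big]$$
is positive and continuous in $s$. By Brouwer's fixed point theorem, some $s$ satisfies $s_a=\min\{1,\mu(a)/\gamma_a(s)\}$ for all $a\ne z$. For this $s$ we have $\nu_s(a)\le\mu(a)$ for all $a\neq z$, with equality whenever $s_a<1$.

Suppose that $\nu_s(a)<\mu(a)$ for some $a\ne z$. Then $s_a=1$, so both $a$ and $z$ lie in $R_s$ almost surely. Hence $\nu_s(z)=\nu_s(a)<\mu(a)\le\mu(z)$. The total mass of $\nu_s$ is then less than one, a contradiction. So $\nu_s$ and $\mu$ agree outside $z$, and therefore also at $z$. ∎

**Lemma 7.** Let $d=d(\mathcal V)$. If a box $R$ is not contained in $\mathcal V$, then $|R\setminus\mathcal V|\ge2^{-(d+1)}|R|$.

*Proof.* Since $n\le2^{n-1}$ for all integers $n\ge1$, a box of dimension $j$ has at most $2^j$ elements. This proves the claim if $R$ has dimension at most $d+1$.

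Otherwise, fix integers $1\le n_i\le|R_i|$ with $\sum_i(n_i-1)=d+1$. Choose independent, uniformly random subsets $R_i'\subseteq R_i$ of size $n_i$. The box $R'=\prod_iR_i'$ has dimension $d+1$, so it is not contained in $\mathcal V$. By the first case, $\mathrm{Unif}(R')$ has mass at least $2^{-(d+1)}$ outside $\mathcal V$. The claim follows because $\mathbb E[\mathrm{Unif}(R')]=\mathrm{Unif}(R)$. ∎

**Lemma 8.** Let $q$ be a product distribution, let $d=d(\mathcal V)$, and let $b$ be the maximum of $q(B)$ over boxes $B\subseteq\mathcal V$. Then
$$1-q(\mathcal V)\ \ge\ \Big(\frac{1-b^{1/(d+1)}}2\Big)^{d+1}\ \ge\ \Big(\frac{1-b}{2(d+1)}\Big)^{d+1}.$$

*Proof.* Apply Lemma 6 to each marginal of $q$, obtaining values $z_i$ and probabilities $s_{i,a}$. The product of the resulting independent random sets is a random box $R$ with $q=\mathbb E[\mathrm{Unif}(R)]$. This identity and Lemma 7 give, for every box $B$,
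$$\Pr[R\subseteq B]\le q(B),\qquad 1-q(\mathcal V)\ge2^{-(d+1)}\Pr[R\not\subseteq\mathcal V].\tag{4}$$

Start from $R^0=\{(z_1,\dots,z_k)\}$. In each of $d+1$ independent rounds, add each value $a\ne z_i$ to the $i$th side independently with probability $1-(1-s_{i,a})^{1/(d+1)}$. This produces boxes $R^0\subseteq\dots\subseteq R^{d+1}$, and $R^{d+1}$ has the law of $R$.

Call round $j$ *successful* if $R^{j-1}\not\subseteq\mathcal V$ or $R^j\ne R^{j-1}$. Condition on the earlier rounds. Failure is possible only if $R^{j-1}=B\subseteq\mathcal V$. By (4), it then has probability
$$\prod_i\prod_{a\notin B_i}(1-s_{i,a})^{1/(d+1)}=\Pr[R\subseteq B]^{1/(d+1)}\le b^{1/(d+1)}.$$
So all rounds succeed with probability at least $(1-b^{1/(d+1)})^{d+1}$.

If all rounds succeed, then $R^{d+1}\not\subseteq\mathcal V$. Otherwise every $R^j$ would lie in $\mathcal V$, every round would raise the dimension, and $\mathcal V$ would contain a box of dimension greater than $d$. Together with (4), this proves the first inequality. The second follows from $1-t^{d+1}\le(d+1)(1-t)$ with $t=b^{1/(d+1)}$. ∎

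**Proof of Theorem 1.** Write $q=\sum_{j=1}^r\lambda_jq_j$ with product distributions $q_j$. Put $\eta_j=1-q_j(\mathcal V)$ and $\eta=1-q(\mathcal V)=\sum_j\lambda_j\eta_j$. Lemma 8 provides boxes $B^j\subseteq\mathcal V$ with $1-q_j(B^j)\le2(d+1)\eta_j^{1/(d+1)}$. Let $U=\bigcup_jB^j$. By concavity,
$$1-q(U)\le\sum_j\lambda_j\big(1-q_j(B^j)\big)\le2(d+1)\,\eta^{1/(d+1)},$$
which is (1).

Now let $\delta=\mathrm{TV}(p,q)$. Since $p(\mathcal V)=1$, we have $\eta\le\delta$. The function $h(t)=2(d+1)t^{1/(d+1)}-t$ is increasing on $[0,1]$. Therefore
$$1-p(U)=p(\mathcal V\setminus U)\le q(\mathcal V\setminus U)+\delta=1-q(U)-\eta+\delta\le h(\eta)+\delta\le h(\delta)+\delta,$$
which is (2). ∎

**Proof of Proposition 2.** (a) Fix $0<\lambda<1/2$ and an integer $k\ge r2^d/\lambda$. Let $\mathcal V$ be the set of vectors in $\{0,1\}^k$ of weight at most $d$, so that $d(\mathcal V)=d$. Under $q$, let the bits be independent and equal to 1 with probability $\lambda/k$. Let $p=q(\cdot\mid\mathcal V)$. A union bound gives
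$$0<\delta:=\mathrm{TV}(p,q)=1-q(\mathcal V)\le\frac{\lambda^{d+1}}{(d+1)!}\le\frac{\lambda^2}2 .$$

A union $U$ of $r$ boxes in $\mathcal V$ has at most $r2^d$ elements. Under $q$, each nonzero vector has mass at most $\lambda/k$, and the zero vector has mass at most $e^{-\lambda}\le1-\lambda+\lambda^2/2$. Hence $q(U)\le1-\lambda+3\lambda^2/2$, and
$$1-p(U)\ge q(\mathcal V\setminus U)\ge\lambda(1-2\lambda)\ge(1-2\lambda)\big((d+1)!\,\delta\big)^{1/(d+1)}.$$
Since $(n!)^{1/n}>n/e$, the claim holds for all sufficiently small $\lambda$.

(b) The $n=2^{k-1}$ even-weight vectors form a separated set. So (2) gives $1-r/n\le2\varepsilon$, which is the lower bound.

For the upper bound, let $j=\lfloor2\varepsilon n\rfloor$, and let $W$ consist of the first $2j$ vectors of $\{0,1\}^k$ in lexicographic order. Exactly $j$ of them have even weight. The binary expansion of $2j$ partitions $W$ into at most $k$ boxes. Give mass $1/(2n)$ to each vector in $W$, and mass $1/n$ to each even-weight vector outside $W$. This distribution is at distance $j/(2n)\le\varepsilon$ from $p$. It uses at most $n-j+k\le(1-2\varepsilon)n+k+1$ components. ∎

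### A.2 Complete awareness

**Proof of Theorem 3.** As $\pi$ varies, $p_\pi(\cdot\mid\boldsymbol c^*)$ ranges over all distributions on $\mathcal V_{\boldsymbol c^*}$.

For the lower bound, let $I$ be a separated subset of a confusion set with $|I|=N$, and let $p=\mathrm{Unif}(I)$. Applying (2) to the set $I$ gives $1-r/N\le2\,\mathrm{TV}(p,q)$ for every $q\in\mathcal M_r$.

For the upper bound, partition a confusion set into at most $L$ parts, each contained in a line. Every distribution on a line is a product distribution. Given $p$, condition it on the union of its $r$ heaviest parts, or keep all parts if there are fewer than $r$. The result lies in $\mathcal M_r$. Its distance from $p$ is the discarded mass, which is at most $(1-r/L)_+$.

(a) A line meets a separated set at most once, so $N\le L$. For the reverse inequality we use Kőnig's theorem: in a bipartite graph, a maximum matching and a minimum vertex cover have the same size. Let $\mathcal V$ be a confusion set.

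- For Boolean concepts, join two elements of $\mathcal V$ if they differ in one variable. This graph is bipartite. Let $\nu$ be the size of a maximum matching. The matching edges and the unmatched vertices give a cover by $|\mathcal V|-\nu$ lines. The complement of a minimum vertex cover is a separated set of the same size.
- For $k=2$, view $\mathcal V$ as the edge set of a bipartite graph between $D_1$ and $D_2$. Separated sets are matchings, and covers by lines are vertex covers.
- If $\mathcal V$ is separated, use one line for each element.

(b) For the upper constant, fix $r<N$. Let $\mathcal V$ consist of $N$ Boolean vectors at pairwise Hamming distance at least $\ell$. Every product distribution $q'$ has $q'(\boldsymbol c)q'(\boldsymbol c')\le4^{-\ell}$ for distinct $\boldsymbol c,\boldsymbol c'\in\mathcal V$. So it gives mass greater than $2^{-\ell}$ to at most one element of $\mathcal V$. Under any $q\in\mathcal M_r$, at least $N-r$ elements therefore have mass at most $2^{-\ell}$. Thus
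$$\mathrm{TV}(\mathrm{Unif}(\mathcal V),q)\ge(N-r)(1/N-2^{-\ell}),$$
which tends to $1-r/N$ as $\ell\to\infty$.

For the lower constant, let $n=2^\ell$ with $\ell\geq 1$, and let $\mathcal V$ be the set of even-weight vectors in $\{0,1\}^{3\ell+1}$. Then $N=n^3$. Take $r=N-n+1$. Fixing the first $2\ell$ variables partitions the cube into $n^2$ boxes. Each has $2n$ elements, of which $n$ lie in $\mathcal V$. For any $p$ on $\mathcal V$, each of the $n-1$ lightest boxes has mass at most $\omega=1/(n^2-n+2)$. There are two cases.

- One of these boxes, of mass $\omega'$, has $p(\boldsymbol c)\ge\omega'/(2n)$ at all its $n$ elements of $\mathcal V$. Spread its mass uniformly over the box, and use point masses elsewhere. This takes $N-n+1$ components and has error $\omega'/2\le\omega/2$.
- Otherwise, each of these boxes contains an element of $\mathcal V$ of mass less than $\omega/(2n)$. Remove one such element from each and renormalise. This takes $N-n+1$ point masses and has error less than $\omega/2$.

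Hence $\mathrm{err}_r\le\omega/2$, while $1-r/N=(n-1)/n^3$. The ratio of $\omega/2$ to $(n-1)/n^3$ tends to $1/2$.

(c) Let $\boldsymbol c,\boldsymbol c'$ lie in one confusion set and differ in variables $i\neq j$. Let $p$ be uniform on this pair. For a product distribution $q$, let $s$ and $t$ be the marginal probabilities of the values $c_i$ and $c_j$. By Cauchy–Schwarz,
$$\sqrt{q(\boldsymbol c)}+\sqrt{q(\boldsymbol c')}\le\sqrt{st}+\sqrt{(1-s)(1-t)}\le1 .$$
Put $a=\min\{q(\boldsymbol c),\frac12\}^{1/2}$ and $b=\min\{q(\boldsymbol c'),\frac12\}^{1/2}$. Then $1-\mathrm{TV}(p,q)=a^2+b^2$, where $0\le a,b\le2^{-1/2}$ and $a+b\le1$. This convex function is maximised at a vertex of the polygon, and the maximum is $\frac12+(1-2^{-1/2})^2=2-\sqrt2$. So $\mathrm{TV}(p,q)\ge\sqrt2-1$.

In Example 1 with $k=2$, each confusion set is a pair of complementary vectors. Given $p$ on this pair, let $\boldsymbol c$ have mass $s\ge1/2$. Let each bit independently agree with $\boldsymbol c$ with probability $\sqrt s$. The error is $1-s-(1-\sqrt s)^2=2\sqrt s-2s\le\sqrt2-1$. ∎

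### A.3 The converse

**Proof of Theorem 4.** (1 ⇒ 2) This is the box condition, which follows from Theorem 1.

(2 ⇒ 3) Let $\Theta_j=\{\theta_j:\theta\in\Theta\}$. The projection of $\mathcal V_{\boldsymbol c^*}$ onto variable $i$ is $\Theta_{w(\boldsymbol c^*,i)}$. A box is the product of its projections, so
$$\mathcal V_{\boldsymbol c^*}=\prod_{i=1}^k\Theta_{w(\boldsymbol c^*,i)}\qquad\text{for all }\boldsymbol c^*\in\mathcal S.\tag{5}$$
Take any $\theta\in\prod_j\Theta_j$. By (5), $\alpha_\theta(\boldsymbol c^*)\in\mathcal V_{\boldsymbol c^*}\subseteq\mathcal C_{\beta(\boldsymbol c^*)}$ for every $\boldsymbol c^*\in\mathcal S$. Hence $\theta$ is valid, and $\Theta=\prod_j\Theta_j$.

If $w(\boldsymbol c^*,i)=w(\boldsymbol c^*,i')=j$ with $i\ne i'$, then every element of $\mathcal V_{\boldsymbol c^*}$ has equal values at $i$ and $i'$. By (5), this forces $|\Theta_j|=1$.

(3 ⇒ 1) Draw $\theta$ uniformly from $\Theta$, and let $\pi$ be the law of $\alpha_\theta$. Then $\pi$ is strictly positive, and the entries of $\theta$ are independent. For $\boldsymbol c^*\in\mathcal S$, the non-constant coordinates of $\alpha_\theta(\boldsymbol c^*)$ are distinct entries of $\theta$. So $p_\pi(\cdot\mid\boldsymbol c^*)$ is a product distribution. ∎

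### A.4 Hardness

An instance of ETR-INV has variables $y_1,\dots,y_n$ and equations of the forms $y_i=1$, $y_i+y_j=y_l$ and $y_iy_j=1$. Deciding whether it has a solution in $[\frac12,2]^n$ is $\exists\mathbb R$-complete (Abrahamsen et al., 2018, Theorem 7).

We reduce through an intermediate problem. A *test system* consists of an integer $m$ and pairs $(P_t,Q_t)$, for $t\in[T]$, of disjoint nonempty subsets of $[m-1]$. Write $x(P)=\sum_{i\in P}x_i$. A *solution* is a vector $x\in\mathbb R_{>0}^m$ such that
$$\big(1+x(P_t)\big)\big(1+x(Q_t)\big)=Z\quad\text{for all }t,\qquad\text{where }Z=1+x([m]).\tag{6}$$
The unknown $x_m$ appears only in $Z$. We call it the slack.

**Lemma 9.** Deciding whether a test system has a solution is $\exists\mathbb R$-hard, with $m$ given in unary. Some solvable test system has no rational solution.

*Proof.* Take an ETR-INV instance with $n\ge1$ variables, and put $K=18n$. The unknowns are the slack, a helper $h$, a supply of $5K-2$ *units*, and $a_j,a_j',\bar a_j,b_j,\bar b_j$ for each $j\in[n]$.

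We write a test as $\langle P\mid Q\rangle$. An integer on either side stands for that many units, chosen so that the two sides are disjoint. No test uses more than $5K-2$ units. The tests are:

1. $\langle u\mid h\rangle$ for each unit $u$, together with $\langle 2K-1\mid 2K-1\rangle$ and $\langle K-1\mid 4K-1\rangle$.
2. For each $j$: $\langle a_j\mid\bar a_j\rangle$, $\langle a_j'\mid\bar a_j\rangle$, $\langle b_j\mid\bar b_j\rangle$ and $\langle a_j,\bar a_j,b_j,\bar b_j,3\mid 8n-1\rangle$.
3. $\langle a_i\mid a_i'\rangle$ for each equation $y_i=1$; $\langle a_i,a_j',1\mid\bar a_l\rangle$ for each equation $y_i+y_j=y_l$; and $\langle a_i\mid a_j'\rangle$ for each equation $y_iy_j=1$.

Consider a solution. The tests with $h$ force all units to have a common value $u>0$. The other two tests in group 1 give
$$(1+(2K-1)u)^2=(1+(K-1)u)(1+(4K-1)u),$$
which simplifies to $Ku^2=Ku$. Hence $u=1$, $Z=4K^2$ and $h=2K^2-1$.

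Define $y_j=(1+a_j)/(2K)$ and $v_j=(1+b_j)/(2K)$. Group 2 now says exactly that
$$a_j'=a_j,\qquad 1+\bar a_j=\frac{2K}{y_j},\qquad 1+\bar b_j=\frac{2K}{v_j},\qquad y_j+\frac1{y_j}+v_j+\frac1{v_j}=\frac{2K}{8n}=\frac92 .\tag{7}$$
Since $v_j+1/v_j\ge2$, we get $y_j+1/y_j\le5/2$, so $y_j\in[\frac12,2]$. The tests in group 3 become $y_i^2=1$, $(y_i+y_j)/y_l=1$ and $y_iy_j=1$. Thus $y$ solves the instance.

Conversely, let $y\in[\frac12,2]^n$ solve the instance. Since $\frac92-y_j-1/y_j\in[2,\frac52]$, some $v_j\in[1,2]$ satisfies the last equation of (7). Set the units to 1, $h=2K^2-1$, $a_j=2Ky_j-1$ and $b_j=2Kv_j-1$, and define $a'_j,\bar a_j,\bar b_j$ by (7). The $5n$ indexed unknowns all lie in $[K-1,4K-1]$. One plus the sum of all unknowns other than the slack is therefore less than
$$2K^2+5K+20nK<4K^2,$$
where we used $5+20n<36n=2K$. So a positive slack makes $Z=4K^2$, and then all tests hold.

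The construction takes polynomial time. For the last claim, apply it to the instance $y_1=1$, $y_1+y_2=y_3$, $y_2y_3=1$. Its only solution in $[\frac12,2]^3$ has $y_3=(1+\sqrt5)/2$, so $a_3$ is irrational. ∎

**Proof of Theorem 5.** *Membership.* Introduce real variables for a strictly positive $\pi$. For each $\boldsymbol c^*\in\mathcal S$, introduce variables for the weights and marginals of some $q_{\boldsymbol c^*}\in\mathcal M_r$. Require $q_{\boldsymbol c^*}(\boldsymbol c)=p_\pi(\boldsymbol c\mid\boldsymbol c^*)$ for the at most $|\mathcal A|$ worlds $\boldsymbol c\in\mathcal V_{\boldsymbol c^*}$. These values sum to one, so equality at all other worlds follows. The resulting system has polynomial size.

*Tests as independence constraints.* Given a test system, define $\sigma_t=(\sigma_t^1,\sigma_t^2):\{0,\dots,m\}\to\{0,1\}^2$ by
$$\sigma_t(i)=\begin{cases}00&i=0,\\ 10&i\in P_t,\\ 01&i\in Q_t,\\ 11&\text{otherwise.}\end{cases}$$
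This map is onto, because $P_t$ and $Q_t$ are nonempty and $\sigma_t(m)=11$.

Let $i$ be drawn from a strictly positive distribution $\rho$, and put $x_i=\rho_i/\rho_0$. The correspondence $\rho\mapsto(x_1,\dots,x_m)$ is a bijection onto $\mathbb R^m_{>0}$. Two bits are independent exactly when their $2\times2$ probability table has determinant zero. For $\sigma_t(i)$, this condition reads
$$x([m])-x(P_t)-x(Q_t)=x(P_t)\,x(Q_t),$$
which is (6). So the test system is solvable if and only if some strictly positive $\rho$ makes the two bits of $\sigma_t(i)$ independent for every $t$. Call such a $\rho$ *good*.

(a) Repeat tests until $T$ is a power of two, say $T=2^{k-2}$, and identify $[T]$ with $\{0,1\}^{k-2}$. Write worlds as $(t,z)$ with $z\in\{0,1\}^2$. Let $\mathcal S=\mathcal C$ and $\beta(t,z)=t$, and define
$$\alpha_i(t,z)=(t,z\oplus\sigma_t(i)),\qquad 0\le i\le m.$$
These maps are bijections, $\alpha_0$ is the identity, and every confusion set is a label class $\{t\}\times\{0,1\}^2$. Adding a fixed $z$ does not affect independence. So $\pi$ witnesses weak awareness of $\mathrm{UCI}_1$ exactly when it is good.

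(b) Let
$$D_1=D_2=([T]\times\{0,1\})\cup\{\bot\},\qquad D_3=\{0,\dots,m\}\cup\{\bot\},\qquad D_4=D_5=[r]\cup\{\bot\}.$$
For each $t$, the program has the three label classes
$$\begin{aligned}
F_t&=\{((t,\sigma_t^1(i)),\bot,i,\bot,\bot):0\le i\le m\},\\
G_t&=\{(\bot,(t,\sigma_t^2(i)),i,\bot,\bot):0\le i\le m\},\\
H_t&=\{((t,z_1),(t,z_2),\bot,s,s):z_1,z_2\in\{0,1\},\ s\in[r]\}.
\end{aligned}$$
These $3T$ sets are pairwise disjoint. All remaining worlds share one further label. The support consists of the worlds
$$((t,0),\bot,0,\bot,\bot),\qquad(\bot,(t,0),0,\bot,\bot),\qquad((t,0),(t,0),\bot,1,1)\qquad(t\in[T]),$$
which lie in $F_t$, $G_t$ and $H_t$ respectively.

A disentangled map $(g_1,\dots,g_5)$ preserves the labels of these worlds if and only if every $g_j$ fixes $\bot$ and there are $i\in\{0,\dots,m\}$ and $s\in[r]$ such that, for all $t$,
$$g_3(0)=i,\qquad g_4(1)=g_5(1)=s,\qquad g_1(t,0)=(t,\sigma^1_t(i)),\qquad g_2(t,0)=(t,\sigma^2_t(i)).$$
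So on $\mathcal S$ there are exactly $r(m+1)$ remappings, indexed by $(i,s)$, and they can be listed in polynomial time. The confusion sets are $F_t$, $G_t$ and $H_t$.

Each of $F_t$ and $G_t$ is a union of two boxes contained in lines. Every distribution on either set therefore lies in $\mathcal M_2\subseteq\mathcal M_r$. The set $H_t$ is a union of $r$ boxes, one for each $s$. Thus the $r$-box condition holds.

Every box inside $H_t$ has a single value of $s$, since its last two variables must agree. Suppose that a distribution with support exactly $H_t$ lies in $\mathcal M_r$. Each component of positive weight is supported on a box in $H_t$, and all $r$ values of $s$ must occur. So there is exactly one component for each $s$, and the conditional distribution given $s$ is a product distribution. Conversely, if all these conditionals are product distributions, then the distribution lies in $\mathcal M_r$.

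It follows that a strictly positive $\pi$ on the pairs $(i,s)$ witnesses weak awareness if and only if $\pi(\cdot\mid s)$ is good for every $s$. Such a $\pi$ exists exactly when a good $\rho$ exists, since we may take $\pi_{i,s}=\rho_i/r$.

Finally, in both (a) and (b), a rational witness $\pi$ would give a rational solution of the test system. The last claim of the theorem therefore follows from the last claim of Lemma 9. ∎
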